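# Constant-Factor and Optimal-Ratio Algorithms for Non-monotone α-bisubmodular Maximization subject to a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a non-negative, possibly non-monotone α-bisubmodular function under a matroid constraint, given value and independence oracles. The known greedy guarantee α/(2α+1) is at most 1/3 and vanishes with α. We give a randomized polynomial-time algorithm whose expected ratio is at least 1/3 − ε for every α ∈ [0,1], and at least 2√α/(1+√α)² − ε for α ≥ 2/3. The latter matches the published guarantee for the unconstrained problem and is optimal at α = 1. For each fixed rational α we also prove a sharp threshold ρ\*(α): ratio ρ\*(α) − ε needs only polynomially many queries, whereas ρ\*(α) + ε needs exponentially many. The algorithm for this last result takes quasi-polynomial time, and we have no formula for ρ\*(α) when α < 1.

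**Keywords:** α-bisubmodular function; Matroid constraint; Multilinear extension; Symmetry gap

**Mathematics Subject Classification:** 90C27; 68W25; 68Q17

## 1 Introduction

Let $E$ have $n$ elements, and let $3^E$ be the set of pairs of disjoint subsets of $E$. For $\alpha\in[0,1]$, a function $f:3^E\to\mathbb R$ is *α-bisubmodular* if all $\mathrm x=(X_1,X_2)$ and $\mathrm y=(Y_1,Y_2)$ satisfy

$$f(\mathrm x)+f(\mathrm y)\ge f(\mathrm x\sqcap \mathrm y)+\alpha f(\mathrm x\sqcup \mathrm y)+(1-\alpha)f(\mathrm x\,\dot\sqcup\, \mathrm y),$$

where, with $U_i=X_i\cup Y_i$,

$$\mathrm x\sqcap \mathrm y=(X_1\cap Y_1,X_2\cap Y_2),\quad \mathrm x\sqcup \mathrm y=(U_1\setminus U_2,U_2\setminus U_1),\quad \mathrm x\,\dot\sqcup\,\mathrm y=(U_1,U_2\setminus U_1).$$

Huber, Krokhin and Powell [12] introduced this class. At α = 1 it is the class of bisubmodular functions. At α = 0 it contains every submodular function of $X_1$.

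For submodular functions under a matroid constraint, Calinescu et al. [6] obtained $1-1/e$ in the monotone case. In the non-monotone case, Buchbinder and Feldman [4] obtained 0.401, Aggarwal and Du [2] obtained $2\sqrt3-3-\varepsilon$, and Feldman and Kuhnle [10] proved the upper bound 8/17. A recent preprint [15] identifies the optimal ratio for DR-submodular functions over down-closed convex sets by a duality argument.

For bisubmodular functions under a matroid constraint, Sakaue [17] obtained 1/2 in the monotone case. The non-monotone ratio has risen from 1/3 to $\sqrt2-1$ (Chen et al. [8]), 0.4456 (Aggarwal [1]) and 0.48 (Wang, Wang and Yang [19]). These non-monotone results assume α = 1.

For general α without constraints, Iwata, Tanigawa and Yoshida [13, 14] obtained $\max\{2\sqrt\alpha/(1+\sqrt\alpha)^2,\,1/(3+2\alpha)\}\ge 8/25$ and showed that 1/2 cannot be beaten. The matroid problem was studied in [3], where greedy is shown to give 1/2 for monotone functions and α/(2α+1) in general. Running a submodular algorithm on each label separately guarantees half of that algorithm's ratio, which is less than 1/4.

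We improve the non-monotone theorem of [3]. (For monotone functions α plays no role, by Theorem 2.1.) Theorems 3.1 and 4.1 give the following polynomial-time ratios, truncated and with ε omitted.

| α | 0 | 1/16 | 1/4 | 1/2 | 2/3 | 1 |
|---|---|---|---|---|---|---|
| Matroid, greedy [3] | – | 0.055 | 0.166 | 0.250 | 0.285 | 0.333 |
| Matroid [19] | – | – | – | – | – | 0.480 |
| No constraint [14] | 0.333 | 0.320 | 0.444 | 0.485 | 0.494 | 0.500 |
| **Matroid, this paper** | **0.333** | **0.333** | **0.406** | **0.473** | **0.494** | **0.500** |

Theorem 5.1 comes within ε of the optimal ratio for each fixed rational α, using polynomially many queries and quasi-polynomial time.

Several ideas are borrowed.

- The reduction to online linear optimization is that of Pedramfar and Aggarwal [16]. Aggarwal [1] applied it to $k$-submodular functions, averaging over the unknown optimal label and ordering elements by a weight, as we do.
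- Section 3 combines the label comparison of [14] with a path in the style of measured continuous greedy [11].
- The last step of Section 4 is an unbalanced form of double greedy [5, 4].
- Section 5 follows the plan of [15], which combines linear programming duality with Vondrák's symmetry gap [18].

The new ingredients are the skewed path of Section 3, the treatment of conflicting labels in Lemma 2.3 and Section 4, and the multiscale rounding that carries the duality argument to two labels under a matroid.

## 2 Preliminaries

Write $\mathrm x(e)=i$ if $e\in X_i$, and $\mathrm x(e)=0$ if $e$ lies outside $\operatorname{supp}(\mathrm x)=X_1\cup X_2$. Let $\Delta_{e,i}f(\mathrm x)$ be the gain from giving an unlabelled element $e$ the label $i$. The function $f$ is *orthant submodular* if these gains do not increase when more elements are labelled. The next characterization is from [12]; we include a proof that covers α = 0.

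**Theorem 2.1.** *A function $f$ is α-bisubmodular if and only if it is orthant submodular and $\alpha\Delta_{e,1}f(\mathrm x)+\Delta_{e,2}f(\mathrm x)\ge0$ whenever $\mathrm x(e)=0$.*

*Proof.* For necessity, apply the definition to labellings without conflicts, and to the two ways of labelling one element.

For sufficiency, let $\mathrm w^i$ arise from $\mathrm w$ by giving label $i$ to an unlabelled set $S$. Then $\alpha f(\mathrm w^1)+f(\mathrm w^2)\ge(1+\alpha)f(\mathrm w)$. To see this, order $S$, and telescope $f(\mathrm w^1)-f(\mathrm w)$ forwards and $f(\mathrm w^2)-f(\mathrm w)$ backwards. Both gains of $e$ are at least the corresponding gains when its predecessors have label 1 and its successors have label 2.

Now let $g(i,j)$ be the value of $\mathrm x\sqcup\mathrm y$ with $X_1\cap Y_2$ labelled $i$ and $X_2\cap Y_1$ labelled $j$. Orthant submodularity gives $f(\mathrm x)+f(\mathrm y)\ge f(\mathrm x\sqcap\mathrm y)+g(1,2)+g(2,1)-g(0,0)$. Finally,

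$$g(1,2)+g(2,1)\ge(1+\alpha)\big(g(1,0)+g(0,1)\big)-2\alpha g(1,1)\ge(1+\alpha)g(0,0)+(1-\alpha)g(1,1).\qquad\square$$

Given oracles for an α-bisubmodular $f:3^E\to\mathbb R_+$ and a matroid $(E,\mathcal I)$, with α known, our problem is

$$\max\{f(\mathrm x):\operatorname{supp}(\mathrm x)\in\mathcal I\}.\tag{2.1}$$

Let $o$ be an optimal solution. All ratios refer to expected values. We delete loops and scale $f$ so that its largest value on labellings of at most one element is 1. (If that value is 0, then $f=0$.) Thus $f(o)\ge1$ and $0\le f\le n$.

Put $|z|=z_1+z_2$, $\triangle=\{z\in\mathbb R_+^2:|z|\le1\}$ and $v=(\alpha,1)$. We regard $o$ as a point of $\triangle^E$ whose block $o_e$ is $(0,0)$, $(1,0)$ or $(0,1)$. The *multilinear extension* $F(z)$ [21] is the expectation of $f$ when each $e$ independently gets label $i$ with probability $z_{e,i}$. It is non-negative and affine in each block. By Theorem 2.1, its second partial derivatives are non-positive and

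$$\langle\nabla_eF,v\rangle\ge0.\tag{2.2}$$

Hence, for $y\le z$ in $\triangle^E$, the function $F$ is concave on the segment from $y$ to $z$, and

$$\nabla F(y)\ge\nabla F(z),\qquad \langle\nabla F(z),z-y\rangle\le F(z)-F(y)\le\langle\nabla F(y),z-y\rangle.\tag{2.3}$$

For $r\in[0,1]$ we also have

$$rz\le y\le z\ \Longrightarrow\ F(y)\ge rF(z),\tag{2.4}$$

because $y=rz+(1-r)z'$ for some $0\le z'\le z$.

Let $P$ consist of those $x\in\triangle^E$ for which $(|x_e|)_e$ lies in the matroid polytope. Any $y\in P$ can be rounded to a feasible labelling of expected value at least $F(y)$, as in [21]. Draw a label for each $e$ in proportion to $y_e$, and apply swap rounding [7] to $(|y_e|)_e$. This works because $f$ is submodular once the labels are fixed.

A *ρ-rule* is a randomized procedure that, given $x\in P$, returns $y\in P$ and a vector $G$ such that

$$\rho f(o)\le\mathbb E F(y)+\langle\mathbb E G,\,o-x\rangle .$$

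We require $\|G\|_2\le B$, where $B$ is a known polynomial in $n$ and $1/\varepsilon$. All our algorithms have the following form, with $N=\lceil nB^2/\varepsilon^2\rceil$.

**The ASCENT algorithm:**

- step 1: Set $x^1=0$.
- step 2: For $t=1,\dots,N$, apply the rule to $x^t$ to obtain $(y^t,G^t)$. Let $x^{t+1}$ be the Euclidean projection of $x^t+B^{-1}\sqrt{n/N}\,G^t$ onto $P$.
- step 3: Choose $t$ uniformly at random, round $y^t$, and return the result.

**Lemma 2.2.** *With a ρ-rule, ASCENT has ratio $\rho-\varepsilon$.*

*Proof.* We use the standard argument of [22]. Let $\theta$ be the step size. Projection does not increase the distance to $o$, so

$$2\theta\langle G^t,o-x^t\rangle\le\|x^t-o\|^2-\|x^{t+1}-o\|^2+\theta^2B^2.$$

Summing gives $\frac1N\sum_t\langle G^t,o-x^t\rangle\le B\sqrt{n/N}\le\varepsilon f(o)$. Take expectations. □

Projection onto $P$ takes polynomial time by the ellipsoid method. Since $F$ and its derivatives of order at most two are polynomially bounded, it suffices to compute all points to inverse polynomial accuracy.

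To construct a rule, fix $x\in P$. When discussing an element $e$, we write $p=(p_1,p_2)=x_e$, $q=|p|$ and $p_0=1-q$. Suppose the numbers $\varphi_e(0),\varphi_e(1),\varphi_e(2)$ depend on $x$ and $f$ but not on $o$. With $G_{e,i}=\varphi_e(i)-\varphi_e(0)$,

$$\sum_e\varphi_e(o(e))=\sum_e\sum_{i=0}^2p_i\varphi_e(i)+\langle G,o-x\rangle.\tag{2.5}$$

So the unknown label may be averaged with weights $p_0,p_1,p_2$. We write $\lesssim$ for an inequality that holds after a term $\langle G,o-x\rangle$ of this kind is added on the right. Each $\varphi_e(i)$ below is a sum or integral of partial derivatives of $F$ at points computed from $x$, with polynomially bounded coefficients. Sampling marginal gains therefore gives a bounded unbiased estimate of $G$.

The next lemma bounds the harm of adding label 1, even to an element whose remaining probability is occupied by label 2. The bound does not depend on α.

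**Lemma 2.3.** *Let $0<\xi<1$. Suppose $z^+\in\triangle^E$ arises from $z\in\triangle^E$ by raising the first coordinates of the elements of a set $S$ to values at most $\xi$. Then*

$$F(z^+)\ge\xi\int_\xi^1\frac{F(z(t))}{t^2}\,dt,$$

*where $z(t)$ differs from $z$ only in the second coordinates of elements $e\in S$, and*

$$\min\{z_{e,2},\,1-tz^+_{e,1}/\xi\}\le z_{e,2}(t)\le z_{e,2}.$$

*Proof.* We define a path $y(t)$ with $y(\xi)=z^+$, constant outside $S$. For $e\in S$, dropping the index, set $y_2=\min\{z_2,1-y_1\}$ and

$$ty_1'=\begin{cases}y_1-z_1&\text{while }y_1<1-z_2,\\ (y_1-z_1)/(1+\alpha)&\text{afterwards.}\end{cases}$$

Then $y_1$ increases and $y_1/t$ does not, so $y_1\le tz_1^+/\xi\le1$. Let the block of $z(t)$ be $(z_1,y_2(t))$. It satisfies the stated bounds, and $z(t)\le y(t)$.

In each block, $ty'=y-z(t)-\lambda v$, where $\lambda=0$ in the first regime and $\lambda=ty_1'\ge0$ in the second. By (2.2) and (2.3),

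$$t\frac d{dt}F(y)\le\langle\nabla F(y),y-z(t)\rangle\le F(y)-F(z(t)).$$

Thus $(F(y)/t)'\le-F(z(t))/t^2$. Integrate and use $F(y(1))\ge0$. □

## 3 Large α case

For $c>0$ define

$$\gamma(c)=(1+c)\Big(1-c\ln\big(1+\tfrac1c\big)\Big)=\int_0^1\frac{(1+c)t}{c+t}\,dt .$$

The integral shows that $1/2\le\gamma<1$, that $\gamma$ decreases, and that $c^2\gamma(c)$ increases. Let $c(\alpha)$ be the least $c>0$ such that

$$4\alpha c^2\ge(1+\alpha)^2\qquad\text{and}\qquad4\alpha c^2\gamma(c)\ge1+\alpha.\tag{3.1}$$

**Theorem 3.1.** *For $\alpha\in[1/8,1]$, problem (2.1) has a randomized algorithm with ratio $\rho(\alpha)-\varepsilon$ and running time polynomial in $n$ and $1/\varepsilon$, where $\rho(\alpha)=1/(1+c(\alpha))$. Moreover,*

$$\rho(\alpha)\ge\max\Big\{\frac13,\ \frac{\sqrt{2\alpha}}{\sqrt{2\alpha}+\sqrt{1+\alpha}}\Big\},\qquad\text{and}\qquad\rho(\alpha)=\frac{2\sqrt\alpha}{(1+\sqrt\alpha)^2}\ \text{ for }\alpha\ge\frac23 .$$

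*Proof.* We first check the statements about $\rho$. The value $c=2$ satisfies (3.1), since $\gamma(2)>0.567>9/16$. So does $c=\sqrt{(1+\alpha)/(2\alpha)}$, since $\gamma\ge1/2$. For $\alpha\ge2/3$, the value $c=(1+\alpha)/(2\sqrt\alpha)<1.1$ makes the first condition tight. The second then reads $(1+\alpha)\gamma(c)\ge1$, which holds because $\gamma(1.1)>0.6$.

Now fix $c=c(\alpha)+\varepsilon$, $\gamma=\gamma(c)$ and $R=1+c$. By Lemma 2.2, it suffices to construct a $(1/R)$-rule.

*The path.* For $t\in[0,1]$ put $W=1-t$ and $C=c+t$, so that $W+C=R$. For each element define

$$Q=p_1p_2\Big(1+\frac1\alpha\Big)+p_0\max\Big\{\frac{p_1}\alpha,p_2\Big\},\qquad K=(1+\alpha)Q,\qquad h=p+\frac{WQ}{C}\,v.$$

Take $s=p_1$ if $p_1/\alpha\ge p_2$, and $s=p_2$ otherwise. In both cases $Q\le s(q-s)+s(1-s)/\alpha$. Maximizing this quadratic, first over all $s$ and then over $s\le q$, gives

$$K\le\frac{(1+\alpha q)^2}{4\alpha},\qquad\text{and}\qquad K\le\frac{1+\alpha}{\alpha}\,q(1-q)\ \text{ if }q\le\frac1{2+\alpha}.\tag{3.2}$$

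The two bounds agree at $q=1/(2+\alpha)$.

Let the block $l(t)$ solve

$$l(0)=0,\qquad l'=\frac{d\,h}{R-W|h|},\qquad d=1-|l|.$$

The denominator is at least $c-K/c\ge\varepsilon$, by (3.1) and (3.2). Therefore $d>0$, $l'\ge0$, and $l'$ is polynomially bounded. Setting $A=d+W|l'|$, we have

$$Rl'=Ah,\qquad A=-(Wd)'.\tag{3.3}$$

We also write $l(t)$ for the point formed by all the blocks. The rule returns $y=l(1)$.

*Feasibility.* We show that $m=|y_e|\le q$. This is clear if $q=0$, so let $q>0$. The function $\chi=W/C$ decreases and has integral $(1-\gamma)/c$. By (3.3), $\int_0^1A=1$. Integrating by parts and using $d\ge1-m$,

$$\int_0^1A\chi=\frac1c+\int_0^1Wd\chi'\le\frac1c+(1-m)\int_0^1W\chi'=\frac{1-\gamma+\gamma m}{c}.$$

Since $|h|=q+K\chi$, it follows that

$$Rm\le q+K(1-\gamma+\gamma m)/c.\tag{3.4}$$

We claim that

$$K(1-\gamma+\gamma q)\le c^2q.\tag{3.5}$$

For $q\le1/(2+\alpha)$, combine the second bound of (3.2), the inequality $(1-q)(1-\gamma(1-q))\le1/(4\gamma)$, and the second condition of (3.1). For larger $q$, consider

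$$\frac{(1+\alpha q)^2(1-\gamma+\gamma q)}{4\alpha}-c^2q .$$

This function is convex for $q\ge0$. It is non-positive at $q=1/(2+\alpha)$ by the preceding calculation, and at $q=1$ by the first condition of (3.1). This proves (3.5).

If $m>q$, then (3.5) gives $K(1-\gamma+\gamma m)\le c^2m$, and (3.4) gives $m\le q$, a contradiction. Hence $y\in P$.

*Value.* Define $z_e(t)=l_e+d_eo_e$. Then $z\in\triangle^E$, $z\ge l$ and $z(0)=o$. For each element put

$$\lambda(1)=l_2',\qquad\lambda(2)=l_1'/\alpha,\qquad\lambda(0)=\max\{\lambda(1),\lambda(2)\}.$$

Since $z_e'=l_e'-|l_e'|o_e$, the vector $\lambda(o(e))v-z_e'$ is non-negative in all three cases. By (2.2) and (2.3),

$$-\frac d{dt}F(z)\le\sum_e\langle\nabla_eF(l),\lambda(o(e))v-z'_e\rangle,\qquad F(z)\le F(l)+\sum_e\langle\nabla_eF(l),d_eo_e\rangle.$$

Substituting both into $f(o)=-\int_0^1(WF(z))'\,dt$ gives

$$f(o)\le\int_0^1\Big[F(l)+\sum_e\big\langle\nabla_eF(l),\,A_eo_e+W\lambda(o(e))v-Wl_e'\big\rangle\Big]dt.$$

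Now apply (2.5). By (3.3), the average of $\lambda$ is $(A/R)(Q+WQ/C)=AQ/C$. The vector in the inner product therefore has average $Ah-Wl'=Cl'$. Consequently,

$$f(o)\lesssim\int_0^1\big(CF(l)\big)'\,dt=RF(y)-cF(0)\le RF(y).$$

This is a $(1/R)$-rule. □

## 4 Small α case

When α is small, (2.2) says little about the harm done by label 1. Double greedy would control that harm by a known point lying above every possible optimum, but $\triangle$ has no point above both $(1,0)$ and $(0,1)$. We therefore first replace the optimum's use of label 2 by known fractional labels. After that, an upper point exists.

**Theorem 4.1.** *For $\alpha\in[0,1/8]$, problem (2.1) has a randomized algorithm with ratio $1/3-\varepsilon$ and running time polynomial in $n$ and $1/\varepsilon$.*

*Proof.* We construct a $(1/3)$-rule. For each element define

$$l_2=\frac56\cdot\frac{p_2}{1+p_2},\qquad\eta=\max\Big\{l_2-\frac29,0\Big\},\qquad a=\frac79-\eta,\qquad l_1=(1-p_2)\alpha l_2+p_1\eta.$$

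Then $l_2\le5/12$, $a\ge7/12$ and $a+l_2\le1$. We also have $l_1\le1/19$. Indeed, if $\eta=0$ then $l_1\le1/36$. Otherwise, with $u=1+p_2$, the AM–GM inequality gives

$$l_1\le(1-p_2)\Big(\frac98l_2-\frac29\Big)=(2-u)\Big(\frac{103}{144}-\frac{15}{16u}\Big)\le\Big(\sqrt{\tfrac{103}{72}}-\sqrt{\tfrac{15}{16}}\Big)^2<0.052<\frac1{19}.$$

Let $\kappa=0.12$, and let $k\in[0,1/4]$ be the unique solution of $k=(1-\kappa k)^2p_1(1-p_1)$. Since $(1-0.237\kappa)^2/4<0.237$, we have $k\le0.237$. Put $w=1-\kappa k$ and $s=wp_1/(1+wp_1)$, so that

$$wp_1(1-s)=s,\qquad w(1-p_1)s=k(1-s).\tag{4.1}$$

The rule returns the point with blocks $y_e=(l_1+s(a-l_1),\,l_2)$. It lies in $P$, because $s\le p_1$ gives

$$|y_e|\le(1+\alpha)l_2+p_1(\eta+a)\le\tfrac{15}{16}p_2+\tfrac79p_1\le q.$$

The analysis uses three comparison points, with the following blocks.

| | $o(e)=1$ | $o(e)=2$ | $o(e)=0$ |
|---|---|---|---|
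| $z$ | $(7/9,0)$ | $(0,5/6)$ | $(0,0)$ |
| $z^+$ | $(7/9,0)$ | $(l_1,5/6)$ | $(l_1,0)$ |
| $Z$ | $(a,l_2)$ | $(l_1,l_2)$ | $(l_1,l_2)$ |

*Step 1: from $o$ to $z^+$.* Insert the elements of $o$ in a fixed order, and let $g_e$ be the gain of $e$. The gain of $e$ when it is inserted last is non-negative by optimality, so $g_e\ge0$ by orthant submodularity. Orthant submodularity also gives

$$F\big((r_eo_e)_e\big)\ge F(0)+\sum_{e\in\operatorname{supp}(o)}r_eg_e\qquad\text{for all }r\in[0,1]^E.$$

Apply Lemma 2.3 to $z$ and $z^+$ with $\xi=1/19$, and bound each $F(z(t))$ by this inequality. The coefficient of $F(0)$ is $18/19$. If $o(e)=1$, the coefficient of $g_e$ is $\frac{18}{19}\cdot\frac79=\frac{14}{19}$. If $o(e)=2$, it is at least

$$\xi\int_\xi^1\frac{\min\{5/6,\,1-t\}}{t^2}\,dt=\frac56-\frac{\ln6}{19}>0.739>\frac{14}{19}.$$

Since $f(o)=F(0)+\sum_eg_e$, we obtain

$$F(z^+)\ge\tfrac{14}{19}f(o).\tag{4.2}$$

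*Step 2: from $z^+$ to $Z$.* Change the blocks of $z^+$ into those of $Z$ one at a time. In parallel, change the blocks of $0$ into those of $l$. Just before $e$ is changed, let $M$ and $L$ be the two current points. Then $L\le M$, and $L$ does not depend on $o$.

The change at $e$ loses $\langle\nabla_eF(M),z^+_e-Z_e\rangle$. Add $l_2v$ to $z^+_e-Z_e$ when $o(e)\neq2$. For $o(e)=1,2,0$ respectively, the result is the non-negative vector

$$b(1)=(\eta+\alpha l_2,\,0),\qquad b(2)=(0,\,\tfrac56-l_2),\qquad b(0)=(\alpha l_2,\,0).$$

By (2.2) and (2.3), the loss is at most $\langle\nabla_eF(L),b(o(e))\rangle$. Our definitions give $\sum_ip_ib(i)=(l_1,l_2)$. Hence the average of this bound is exactly the increase of $F(L)$ at $e$. By (2.5),

$$F(z^+)\lesssim F(Z)+F(l)-F(0)\le F(Z)+F(l).\tag{4.3}$$

*Step 3: from $Z$ to $y$.* Number the elements so that $0=k_0\le k_1\le\dots\le k_n$. Let $L^j$, $Z^j$ and $U^j$ agree with $y$ on the first $j$ elements. On each later element let their blocks be $l_e$, $Z_e$ and $(a,l_2)$, respectively. Then $L^j\le Z^j\le U^j$, and only $Z^j$ depends on $o$.

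Apply Lemma 2.3 to $Z^j$ and $U^j$ with $\xi=7/9$. Put $r(t)=(1-t)/(1-\xi)\le1$. For $a\le\xi\le t$,

$$1-ta/\xi-r(t)(1-a)=\frac{(t-\xi)(1-a/\xi)}{1-\xi}\ge0.$$

Since $l_2\le1-a$, the points supplied by the lemma lie between $r(t)Z^j$ and $Z^j$. Thus (2.4) gives

$$F(U^j)\ge F(Z^j)\,\xi\!\int_\xi^1\frac{r(t)}{t^2}\,dt=\Big(1-\frac72\ln\frac97\Big)F(Z^j)\ge\kappa F(Z^j),\tag{4.4}$$

as the constant in parentheses exceeds $0.1203$.

For element $j$, (2.3) gives

$$w\big(F(Z^{j-1})-F(Z^j)\big)\le\begin{cases}w(1-s)(a-l_1)\,\partial_{j,1}F(L^{j-1})&\text{if }o(j)=1,\\ -ws(a-l_1)\,\partial_{j,1}F(U^{j-1})&\text{otherwise.}\end{cases}$$

Averaging by (2.5) and using (4.1),

$$(1-\kappa k_j)\big(F(Z^{j-1})-F(Z^j)\big)\lesssim F(L^j)-F(L^{j-1})+k_j\big(F(U^j)-F(U^{j-1})\big).\tag{4.5}$$

Define

$$\Phi_j=(1-\kappa k_j)F(Z^j)+F(L^j)+k_jF(U^j).$$

By (4.4), replacing $k_{j-1}$ by $k_j$ in $\Phi_{j-1}$ does not decrease it. Then (4.5) gives $\Phi_{j-1}\lesssim\Phi_j$. Together with (4.2) and (4.3),

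$$\tfrac{14}{19}f(o)\lesssim\Phi_0\lesssim\Phi_n=(2+0.88\,k_n)F(y)\le2.209\,F(y)\le\tfrac{42}{19}F(y).$$

This is a $(1/3)$-rule, and Lemma 2.2 completes the proof. □

## 5 Optimal ratio

We now show that ASCENT, with a suitable rule, reaches the best possible ratio. Call ρ *hard* if there is $\beta>0$ such that, for infinitely many $n$, every randomized algorithm making at most $e^{\beta n}$ value queries has expected value at most $\rho f(o)$ on some $n$-element instance of (2.1) with a partition matroid and $f(o)>0$. Let $\rho^*=\rho^*(\alpha)\in[0,1]$ be the infimum of the hard numbers. Every number above $\rho^*$ is hard.

**Theorem 5.1.** *Fix a rational $\alpha\in[0,1]$. For every matroid and every $\varepsilon\in(0,1/2)$, problem (2.1) has a randomized algorithm with ratio $\rho^*(\alpha)-\varepsilon$ whose number of oracle queries is polynomial in $n$ and $1/\varepsilon$. Its running time is $(n/\varepsilon)^{O(\varepsilon^{-4}\log2k)}$, where $k\le n$ is the least number of independent sets covering $E$.*

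The proof needs some notation and a lemma. Let $T$ be a finite set of rational probability vectors $\tau=(\tau_0,\tau_1,\tau_2)$, called *types*, with all entries at least $\mu>0$. Put $\Omega=\triangle^{T\times\{0,1,2\}}$, which has dimension $m=6|T|$. We use the following objects.

- For $y\in\triangle^T$, the point $\hat y\in\Omega$ has blocks $\hat y_{\tau,j}=y_\tau$.
- For $z\in\Omega$, the point $\bar z$ has blocks $\bar z_{\tau,j}=\sum_{j'}\tau_{j'}z_{\tau,j'}$.
- The point $o^*$ has blocks $(0,0),(1,0),(0,1)$ for $j=0,1,2$ respectively.
- The set $Y$ consists of those $y\in\triangle^T$ with $|y_\tau|\le\tau_1+\tau_2$ for all $\tau$.

A smooth function $H$ on Ω is *η-admissible* if $H\ge-\eta$, all its second partial derivatives are at most η, and $\langle\nabla_{\tau,j}H,v\rangle\ge-\eta$ in every block. Its *defects* are

$$D_{\tau,j,i}(y)=\partial_{\tau,j,i}H(\hat y)-\tau_j\sum_{j'}\partial_{\tau,j',i}H(\hat y),\qquad y\in\triangle^T .$$

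We use the Markov inequality of [20]: a polynomial of degree at most $n$ and supremum norm 1 on a convex body of width ω has gradient norm at most $4n^2/\omega$ there. Applied to each triangle, it shows that taking a partial derivative multiplies the supremum norm on Ω by at most $6n^2$.

**Lemma 5.2.** *Let $\eta>0$. Let $H$ be an η-admissible polynomial of degree at most $n$ whose defects have absolute value at most η. With $\Pi=41n^4m^3/\mu^2$,*

$$\rho^*H(o^*)\le\max_{y\in Y}H(\hat y)+\Pi\eta.$$

*Proof.* Put $S(z)=H(\bar z)$ and $\Lambda(z)=\langle\nabla H(\bar z),z-\bar z\rangle$. If $\bar z=\hat y$, then $\Lambda(z)=\sum D_{\tau,j,i}(y)z_{\tau,j,i}$, so $|\Lambda|\le m\eta$. By the Markov inequality, $H-\Lambda$ is $37n^4m\eta$-admissible. By the chain rule, $S$ is $9\eta$-admissible.

Let $r(z)=\|z-\bar z\|_2$ and $J=H-\Lambda-S$. Taylor's theorem gives $J=O(r^2)$ and $\nabla J=O(r)$, with constants depending on $H$ and $T$. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. For small $\zeta>0$ set

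$$\chi(z)=\psi\Big(\zeta\ln\frac{r(z)}{r(o^*)}\Big),\qquad H_1=S+\chi J,$$

with $\chi=0$ where $r=0$. We have $\nabla\chi=O(\zeta/r)$ and $\nabla^2\chi=O(\zeta/r^2)$. So, up to an error $O(\zeta)$, the derivatives of $H_1$ of order at most two are the convex combinations, with weights $1-\chi$ and $\chi$, of those of $S$ and $H-\Lambda$. Choose ζ so that $H_1$ is $\eta'$-admissible, where $\eta'=40n^4m\eta$. Then $H_1(o^*)\ge H(o^*)-m\eta$, and $H_1=S$ wherever $r\le r_0:=e^{-1/\zeta}r(o^*)$.

Let $s(z)=\sum_{\tau,j}\tau_j|z_{\tau,j}|\in[0,|T|]$ and

$$\Psi=\eta'+\eta'\mu^{-2}(4|T|s-s^2).$$

The first partial derivatives of Ψ are at least $2\eta'$, its second partial derivatives are at most $-2\eta'$, and $\eta'\le\Psi\le\eta'm^2/\mu^2$. Thus $S+\Psi$ and $H_1+\Psi$ are non-negative and have non-positive second partial derivatives. In every block, their derivative along $v$ is at least $\eta'$.

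Take a large $N$ such that all $\tau_jN$ are integers. For each type create a group of $N$ elements, of which a feasible solution may use at most $(\tau_1+\tau_2)N$. Split the group uniformly at random into classes of sizes $\tau_0N,\tau_1N,\tau_2N$. For a labelling $\mathrm x$, let $z_{\tau,j,i}(\mathrm x)$ be the fraction of class $(\tau,j)$ that has label $i$. Define

$$f_0(\mathrm x)=(S+\Psi)(z(\mathrm x)),\qquad f_1(\mathrm x)=(H_1+\Psi)(z(\mathrm x)).$$

Both functions are non-negative and orthant submodular. Both satisfy $\alpha\Delta_{e,1}+\Delta_{e,2}\ge\eta'/N-O(N^{-2})>0$. So they are α-bisubmodular by Theorem 2.1, and their optima are positive.

The function $f_0$ does not depend on the split. Its feasible values are at most $A=\max_YH(\hat y)+\eta'm^2/\mu^2$. The optimum of $f_1$ is the same for every split and is at least $H(o^*)-m\eta$, as we see by giving each class $j$ the label $j$.

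For a fixed labelling, Hoeffding's inequality for sampling without replacement gives $r\le r_0$, and hence $f_0=f_1$, with probability $1-e^{-\Omega(N)}$. Fix the random bits of an algorithm, and take a union bound over its queries and its output when it is run on $f_0$. If it makes at most $e^{\beta|T|N}$ queries for a small enough β, then with probability $1-o(1)$ it behaves identically on $f_1$ and obtains at most $A$. Hence $\rho^*(H(o^*)-m\eta)\le A$, which implies the lemma. □

*Proof of Theorem 5.1.* Let $\delta=\Theta(\varepsilon)$ be sufficiently small, with $1/\delta$ an integer, and compute $k$ by matroid partitioning. A *scale* is a number $h\in\{1,\frac12,\frac14,\dots\}$ with $h\ge1/k$. Let $T$ consist of the probability vectors with $\tau_0\ge\delta^2$ and $\tau_1,\tau_2\in\{\delta^2h,2\delta^2h,\dots,h\}$ for some scale $h$. We may take $\mu=\delta^2/k$, and $m=O(\delta^{-4}\log2k)$.

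*Preprocessing.* Put a grid of mesh $1/M$ on Ω. Choose the integer $M$, polynomial in $n$ and $1/\delta$, so that $\eta_0=2m(6n^2)^3/M$ satisfies $(\Pi+1)\eta_0\le\delta/n$. Let $\mathcal H$ be the set of polynomials of degree at most $n$ that satisfy $H\le1$ and the conditions of 0-admissibility at every grid point. These are linear conditions on the coefficients.

For $H\in\mathcal H$, the Markov inequality gives $\|H\|_\infty\le1+6n^2m\|H\|_\infty/M$. Hence $\|H\|_\infty\le2$, and $\mathcal H$ is a polytope. The same inequality shows that rounding a point down to the grid changes $H$, each defect and each admissibility expression by at most $\eta_0$.

Apply Lemma 5.2 with η equal to $\eta_0$ plus the largest absolute defect on the grid. For every $H\in\mathcal H$ and $\rho\le\rho^*$, we obtain grid points $y\in Y$ and $y'\in\triangle^T$, an index $(\tau,j,i)$ and a sign such that

$$\rho H(o^*)-\delta/n\le H(\hat y)\pm\Pi D_{\tau,j,i}(y').\tag{5.1}$$

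Both sides are affine in $H$. By the minimax theorem, a single distribution on these finitely many choices satisfies (5.1) in expectation for all $H\in\mathcal H$. For a given ρ, finding such a distribution is a linear program of size $M^{O(m)}$, after dualizing the minimization over $\mathcal H$. We compute one for the largest multiple $\rho\le1$ of δ for which it exists. Then $\rho\ge\rho^*-\delta$. This computation makes no value queries.

*The rule.* Given $x\in P$, assign a type $\tau(e)$ to each element as follows. Let $h$ be the least scale with $h\ge q$. For $i=1,2$, let $\tau_i$ be the least multiple of $\delta^2h$ that exceeds $(1-\delta)p_i$. Then $\tau_0\ge\delta-2\delta^2\ge\delta^2$, so $\tau(e)\in T$.

For $y\in\triangle^T$ define $\tilde y_e=y_{\tau(e)}$. Since $h\le2(q+1/k)$, every $y\in Y$ satisfies

$$|\tilde y_e|\le(1+4\delta^2)q+4\delta^2/k.$$

The constant vector $1/k$ lies in the matroid polytope, so $\tilde y/(1+8\delta^2)\in P$. The rule samples from the stored distribution and returns this point.

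To analyse the rule, consider the following random change of a label. First erase it with probability δ. Then, if the label is 0, turn it into $i\in\{1,2\}$ with probability

$$\pi_{e,i}=\frac{\tau_i-(1-\delta)p_i}{1-(1-\delta)q}\le\delta.$$

Let $K_e(i,j)$ be the probability that label $i$ becomes $j$. By construction, $\sum_ip_iK_e(i,j)=\tau_j$. Define

$$H(z)=\frac1nF\Big(\Big(\sum_jK_e(o(e),j)\,z_{\tau(e),j}\Big)_{e\in E}\Big).$$

Each block of the argument is a fixed convex combination of blocks of $z$. Hence $H\in\mathcal H$, and $nH(\hat y)=F(\tilde y)$.

At $o^*$, the argument of $F$ is $(1-2\delta)u+2\delta u'$, where $u=(1-\delta)o$ and $u'_e=u_e+(1-|u_e|)\pi_e/(2\delta)\in\triangle$. Since $u\le u'$, concavity and (2.4) give $nH(o^*)\ge(1-3\delta)f(o)$. Finally,

$$nD_{\tau,j,i}(y')=\sum_{e:\tau(e)=\tau}\big(K_e(o(e),j)-\tau_j\big)\,\partial_{e,i}F(\tilde y').$$

This has the form of (2.5), with all averages equal to zero. Multiplying the expectation of (5.1) by $n$ gives

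$$\rho(1-3\delta)f(o)-\delta\lesssim\mathbb EF(\tilde y).$$

By (2.4) and $f(o)\ge1$, we have a $(\rho^*-O(\delta))$-rule. Its vector $G$ is polynomially bounded because Π is. Lemma 2.2 now gives the ratio and the query bound, and the preprocessing dominates the running time. □

Theorems 3.1 and 4.1 are lower bounds on $\rho^*(\alpha)$. The upper bound $1/2$ of [13] also applies. Indeed, for a non-negative submodular $g$, the function $g(X_1)+\alpha g(E\setminus X_2)$ is α-bisubmodular and has optimum $(1+\alpha)\max g$. A ratio above 1/2 with polynomially many queries would contradict the lower bound of [9] for unconstrained submodular maximization.

## 6 Conclusion

Non-negative α-bisubmodular maximization under a matroid constraint has a randomized polynomial-time $(1/3-\varepsilon)$-approximation for every $\alpha\in[0,1]$. For $\alpha\ge2/3$ the ratio is $2\sqrt\alpha/(1+\sqrt\alpha)^2-\varepsilon$, which is within $0.0052+\varepsilon$ of the best possible. For each fixed rational α, the optimal ratio $\rho^*(\alpha)\in[1/3,1/2]$ can be approached with polynomially many queries in quasi-polynomial time. We leave open the value of $\rho^*(\alpha)$ for α < 1, and whether it can be approached in polynomial time for all matroids.
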